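# What Does It Cost to Find Out Whether Coarse Labels Pay? The Exact Minimax Price of Learning the Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner divides a budget $b$ between fine labels, which reveal a vector response, and coarse labels, which reveal an aggregate with unknown weights. Xu, Jha, Singh, and Wilder (2026) located the boundary at which coarse labels break even and learned the optimal mix with excess risk $O(1/(b\log^2 b))$. We determine how far this bound can be improved at a given budget. On a regular parameter set that crosses the boundary, the minimax excess risk has order $\log^4 b/b^2$, and we find the exact constant. For unbiased estimators the order is $b^{-5/3}$. The difficulty is that only coarse labels can reveal whether coarse labels are worth buying. Unbiased estimators pay for this exploration in full. General estimators can offset most of it, because errors in the estimated weights are correlated with errors in the target.

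## 1 Introduction

Before an annotation budget can be spent well, part of it must go to finding out how to spend it. Suppose that a response can be graded on a $K$-criterion rubric or given one cheap overall score. The usefulness of the score depends on how annotators weight the criteria, and learning those weights requires buying overall scores.

Xu et al. (2026) analyze this choice in a linear Gaussian model with $d$ features. Coarse labels pay exactly when an effective ratio $\lambda$, which depends on the weights, exceeds $\lambda_c=dK/(d-K+1)$. A learner who is told the optimal mix has leading risk $\Phi_{\mathrm U}^\star/b$. Their online policy learns the mix and has risk

$$L_b\le \frac{\Phi_{\mathrm U}^\star}{b}+O\!\left(\frac1{b\log^2 b}\right).$$

They show that the leading term is optimal. Their lower bound does not constrain the second term, which is the price of learning the allocation.

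The hardest parameters lie near the break-even boundary. At distance $x$ below it, the learner needs about $x^{-2}\log(bx^3)$ coarse labels to rule them out, and each adds about $x/b^2$ to the risk. This cost peaks at $b^{-5/3}$ when $x\asymp b^{-1/3}$, which suggests that $b^{-5/3}$ is the answer.

We show that the true price is polynomially smaller. The estimate of $\lambda$ uses fine labels, so it carries information about the noise in those labels. A small correction based on it removes the narrow peak in exchange for a much smaller increase in risk elsewhere.

**Summary of Contributions.**

- **A tight bound for unbiased estimators.** Their minimax excess risk is $\Theta(b^{-5/3})$ (Theorem 1). The upper bound uses an estimator that is exactly unbiased despite adaptive sampling and unknown weights.
- **The exact price for arbitrary estimators.** Near a boundary point with coefficient matrix $\Theta$ and weights $w$, the local minimax excess risk is asymptotically
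$$\frac{(d-K+1)^2}{36}\cdot\frac{w^\top Q(Q^\top\Theta^\top\Theta Q)^{-1}Q^\top w}{\|w\|^2}\cdot\frac{\log^4 n}{n^2}$$
(Theorem 5). Here $n$ is the budget in normalized units, and the columns of $Q$ are an orthonormal basis of $\mathbf 1^\perp$. Learning the allocation therefore costs the equivalent of $\Theta(\log^4 b)$ labels, compared with the previous bound of $O(b/\log^2 b)$.

## 2 Related Works

**Two-resolution learning and adaptive design.** The model, the static benchmark, and the information geometry are due to Xu et al. (2026). Fontaine et al. (2021) learn an A-optimal design under unknown variances. They obtain regret $O(\log^2T/T^2)$ when the experiments form a basis, and slower rates when the optimal design may omit an experiment. Their regret is measured through the inverse information matrix, whereas we minimize actual risk over all estimators. Rosenman and Hunter (2026) tailor adaptive designs to given shrinkage estimators.

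**Exploration near a decision boundary.** Lai (1987) proved that the Bayes regret of a bandit under a smooth prior has order $\log^2T$, using confidence bonuses that depend on the horizon. Our acquisition rule and Lemma 7 adapt his ideas. Here the cost is concentrated in a narrow band, and the least favorable prior contracts as the budget grows.

**Second-order minimaxity and adaptive estimation.** Levit (1980) and Bickel (1981) showed that second-order minimax risk is governed by the Fisher information of a prior and is attained by adding a small bias. We use this principle and the van Trees method (Gill and Levit, 1995), with weights that depend on the realized allocation. Woodroofe (1985) studies second-order local minimaxity in sequential estimation. Predictable weights for adaptively collected data appear in Deshpande et al. (2018) and Hadad et al. (2021).

## 3 Problem Setup

### 3.1 Problem Formulation

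In each round the learner chooses a resolution using past data. It then receives a fresh covariate $x\in\mathbb R^d$ and one of

$$Y^{\mathrm F}\sim\mathcal N(\Theta^\top x,\sigma_{\mathrm F}^2I_K),\qquad Y^{\mathrm C}\sim\mathcal N(x^\top u,\sigma_{\mathrm C}^2),\qquad u=\Theta w,$$

at cost $c_{\mathrm F}$ or $c_{\mathrm C}$. Write $w=w_0+Qv$ with $w_0=\mathbf 1/K$. The unknown parameter is $\vartheta=(\Theta,v)$.

A *procedure* consists of a possibly randomized policy that spends at most $b$ and an estimator $\widehat\Theta$. Both may depend on $b$. Its risk is $L_b=\mathbb E_\vartheta\|\widehat\Theta-\Theta\|^2$. Norms of matrices and linear maps are Frobenius norms.

We measure spending in units of $c_{\mathrm F}\sigma_{\mathrm F}^2$ and set

$$n=\frac b{c_{\mathrm F}\sigma_{\mathrm F}^2},\qquad \rho=\frac{c_{\mathrm F}\sigma_{\mathrm F}^2}{c_{\mathrm C}\sigma_{\mathrm C}^2}.$$

With $N_{\mathrm F}$ fine and $N_{\mathrm C}$ coarse labels, fine spending is $\alpha=N_{\mathrm F}/\sigma_{\mathrm F}^2$ and coarse spending is $t=N_{\mathrm C}/(\rho\sigma_{\mathrm C}^2)$. Leftover budget can buy fine labels that the estimator ignores, so we assume $\alpha=n-t-O(1)$.

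### 3.2 Key Quantities

Let $A=(K-1)(d+1)$, $D=d-K+1$, $\lambda=\rho\|w\|^2$, $\lambda_c=dK/D$, and $\epsilon=\lambda-\lambda_c$. Xu et al. (2026, Section 5.1) show that a static coarse share $\eta$ has first-order local minimax risk $\phi(\eta)/n$, where

$$\phi(\eta)=\frac A{1-\eta}+\frac D{1+(\lambda-1)\eta}.$$

The minimizer $\eta^\star(\lambda)$ is zero for $\lambda\le\lambda_c$. Otherwise it is $(q-1)/(\lambda-1+q)$, with $q=\sqrt{D(\lambda-1)/A}$. Write $\phi^\star=\phi(\eta^\star)$ and $t^\star=n\eta^\star$, so that $\phi^\star/n=\Phi_{\mathrm U}^\star/b$.

These formulas show that $\eta^\star$ is locally Lipschitz and is nondecreasing near $\lambda_c$. With $\epsilon_\pm=\max(\pm\epsilon,0)$, they also give

$$\eta^\star<\tfrac12,\qquad \eta^\star\asymp\epsilon_+\ \text{on bounded sets},\qquad \phi'(\eta^\star)=D\epsilon_-,\qquad \phi''\ge2A. \tag{1}$$

**Definition 1 (Excess risk).** The scaled excess risk is $\mathcal E_n(\vartheta)=n^2(L_b-\phi^\star/n)$.

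**Definition 2 (Sensitivity).** Let $B=\Theta Q$, $B^+=(B^\top B)^{-1}B^\top$, and $P^\perp=I-BB^+$. Define

$$\chi=v^\top(B^\top B)^{-1}v,\qquad s=2\sqrt{\rho\chi},\qquad g=-2\rho\,(B^+)^\top vw^\top,\qquad \Gamma=\frac{D^2\chi}{36\|w\|^2}=\frac{D^2s^2}{144\lambda}.$$

When fine labels are plentiful, coarse spending $t$ estimates $\lambda$ with asymptotic variance $s^2/t$. Note that $\|g\|^2=\lambda s^2$.

**Definition 3 (Weighted score).** The scores for $\Theta$ and $u$ are the sums over the respective labels

$$S_{\mathrm F}=\sigma_{\mathrm F}^{-2}\sum x(Y^{\mathrm F}-\Theta^\top x)^\top,\qquad S_{\mathrm C}=\sigma_{\mathrm C}^{-2}\sum x(Y^{\mathrm C}-x^\top u).$$

For $\eta\in[0,1/2]$, let $a_{\mathrm F}=1/(1-\eta)$ and $a_{\mathrm C}=1/(1+(\lambda-1)\eta)$. For $H\in\mathbb R^{d\times K}$ and $z\in\mathbb R^d$, define

$$FH=a_{\mathrm F}H+(a_{\mathrm C}-a_{\mathrm F})\frac{P^\perp Hww^\top}{\|w\|^2},\qquad Gz=a_{\mathrm C}P^\perp zw^\top,\qquad Z=FS_{\mathrm F}+GS_{\mathrm C}.$$

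We take $\eta=\eta^\star$ unless stated otherwise.

### 3.3 Assumptions

**Assumption 1 (Sampling).** Covariates are i.i.d., bounded, centered, and isotropic. Noises are independent of each other and of the covariates. Costs, noise variances, and dimensions $d\ge K\ge2$ are fixed and known.

**Assumption 2 (Parameter set).** Call $\vartheta$ *regular* if $B$ has full column rank and all weights are positive. The known set $\mathcal U$ is compact and consists of regular parameters. Its interior meets the break-even boundary $\mathcal B=\{\epsilon=0\}$, and $\lambda_c>\rho/K$.

This is the setting of Xu et al., with both acquisition decisions possible. The last inequality implies $s>0$ on $\mathcal B$. We fix a compact neighborhood $\mathcal U^+$ of $\mathcal U$ consisting of regular parameters.

Constants $C_0,c_0$ depend only on the model and $\mathcal U$. Constants $C,c$ may also depend on tuning constants, but not on $n$ or $\vartheta$. All bounds hold for large $n$, uniformly on $\mathcal U$. We write $|x|_n=\max(|x|,n^{-1/3})$ and $\log_+x=\log\max(x,1)$.

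## 4 Learning the Allocation with Unbiased Estimators

We first treat unbiased estimation, which isolates the cost of exploration.

### 4.1 Acquisition and Estimation

Given least-squares estimates $(\bar\Theta,\bar u)$, the *plug-in estimate* of $\vartheta$ is $(\bar\Theta,(\bar\Theta Q)^+(\bar u-\bar\Theta w_0))$. If it is undefined or outside $\mathcal U^+$, we replace it by a fixed point of $\mathcal U$.

Fix $\iota\in(0,1/8)$, a sufficiently small $\zeta\in(0,\iota)$, and $\ell\ge1$. Let $m_j=(1+\zeta)^j\log^3n$ and $J=\max\{j:m_j\le n^{2/3}\}$.

**Algorithm 1 (Optimistic staged acquisition).**

1. Spend $m_0$ on each resolution. Let $\widehat\vartheta_0$ be the plug-in estimate from this pilot, and put $\widehat s=s(\widehat\vartheta_0)+\iota$. Define
$$\beta_j=\widehat s\sqrt{\frac{2\{\log(n/m_j^{3/2})+\ell\}}{m_j}}\quad(j\le J),\qquad \beta_j=0\quad(j>J).$$
2. In stage $j=1,2,\dots$, raise post-pilot coarse spending to $m_j$. Spend a further $m_j/\zeta$ on fine labels if $j\le J$, and $\zeta m_j/4$ otherwise. Compute the plug-in estimate $\widehat\vartheta_j$ from stages $1,\dots,j$, and set
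$$\widehat\epsilon_j=\epsilon(\widehat\vartheta_j),\qquad T_j=n\eta^\star(\lambda_c+\widehat\epsilon_j+\beta_j).$$
3. Let $\tau$ be the first $j$ with $T_j<m_{j+2}$. Stage $\tau+1$ is the last, and its coarse level is $t'=\max(T_\tau,m_{\tau+1})$ in place of $m_{\tau+1}$.
4. Spend the remaining budget on a final block of fine labels.

Since $t'\le n/2$, the final block receives at least $n/4$. Rounding to whole labels moves each amount by $O(1)$ and affects none of the bounds. Symbols for spending denote the amounts actually spent.

To define the estimator, let $\alpha_j$ and $\gamma_j/\rho$ be the fine and coarse spending in stage $j$. Both have order $m_j$. Let $\bar\Theta_j,\bar u_j$ be least squares on that stage alone. Let $I_j$ indicate that both of its Gram matrices are at least half their means. Evaluate $\widetilde F_j,\widetilde G_j,\widetilde w_j,\widetilde B_j$ at $\widehat\vartheta_{j-1}$, and set

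$$\Pi(L,B)=\det(LB)\,I-B\operatorname{adj}(LB)L,\qquad W_j=\Pi(\widetilde B_j^+,\bar\Theta_jQ)(\bar u_j-\bar\Theta_jw_0),$$

$$\mathcal A_jH=\alpha_j\widetilde F_jH+\gamma_j\widetilde G_j(H\widetilde w_j).$$

The polynomial $\Pi$ stands in for $P^\perp$ and gives $W_j$ mean exactly zero.

Let $\bar\Theta_\bullet$ be least squares on the final block with its last label set aside. If that Gram matrix is not at least half its mean, use $x(Y^{\mathrm F})^\top$ from the last label instead. The estimator is

$$\widehat\Theta^{\mathrm u}=\bar\Theta_\bullet+\frac1n\sum_{j=1}^{\tau+1}I_j\left\{\mathcal A_j(\bar\Theta_j-\bar\Theta_\bullet)+\gamma_j\widetilde G_jW_j\right\}. \tag{2}$$

### 4.2 The Price under Unbiasedness

**Theorem 1 (Unbiased minimax price).** *Under Assumptions 1 and 2, among procedures with $\mathbb E_\vartheta\widehat\Theta=\Theta$ on $\mathcal U$,*

$$\inf\ \sup_{\vartheta\in\mathcal U}\mathcal E_n(\vartheta)\asymp n^{1/3}.$$

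**Proof roadmap.** Lemma 2 splits the excess into wasted coarse spending and a residual. Lemmas 3 and 4 bound both terms for Algorithm 1. For the lower bound, little wasted spending leaves two parameters on opposite sides of $\mathcal B$ indistinguishable, and their residuals cannot both be small. Appendix A.2 gives the proof.

**Lemma 2 (Risk identity).** *Suppose that a procedure is unbiased with bounded risk near $\vartheta$. Let $R=n(\widehat\Theta-\Theta)-Z$. Then*

$$\mathcal E_n(\vartheta)=D\epsilon_-\mathbb Et+\mathbb E\|R\|^2+O(1),$$

*with a remainder uniform over procedures.*

**Lemma 3 (Allocation error).** *Algorithm 1 satisfies*

$$\mathbb E(t-t^\star)^2\le\frac{Cn}{|\epsilon|_n},\qquad \epsilon_-\mathbb Et\le\frac{(2s^2+C_0\iota)\log_+(n\epsilon_-^3)+C}{|\epsilon|_n}+C\log^3n.$$

**Lemma 4 (Unbiased linearization).** *The estimator (2) is unbiased with locally bounded risk at every regular parameter. On $\mathcal U$,*

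$$\mathbb E\|R\|^2\le C\log^3n+\frac Cn\,\mathbb E(t-t^\star)^2.$$

## 5 Arbitrary Estimators and the Exact Price

Let $\mathcal M_n=\inf\sup_{\vartheta\in\mathcal U}\mathcal E_n(\vartheta)$, where the infimum is now over all procedures.

**Theorem 5 (Exact minimax price).** *Under Assumptions 1 and 2,*

$$\sup_{\mathcal B\cap\operatorname{int}\mathcal U}\Gamma\ \le\ \liminf_{n\to\infty}\frac{\mathcal M_n}{\log^4n}\ \le\ \limsup_{n\to\infty}\frac{\mathcal M_n}{\log^4n}\ \le\ \max_{\mathcal B\cap\mathcal U}\Gamma.$$

The outer terms agree whenever $\mathcal B\cap\operatorname{int}\mathcal U$ is dense in $\mathcal B\cap\mathcal U$. For balls shrinking to $\vartheta_\circ\in\mathcal B$, both converge to $\Gamma(\vartheta_\circ)$.

**Proof roadmap.** For the lower bound, we give $\epsilon$ a prior of width $1/\log^2n$ and shape $f$. Lemma 7 bounds the cost of exploration from below, and Lemma 6 limits what an estimator can gain from knowing the prior. Both effects have order $\log^4n$. The resulting coefficient is

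$$s^2\left\{\frac D3f(0)-\lambda_c\,\mathcal I(f)\right\},\qquad \mathcal I(f)=\int\frac{f'^2}{f}, \tag{3}$$

which equals $\Gamma$ for a suitable Laplace density. For the upper bound, Lemma 8 shows that a bounded correction cancels the excess of $\widehat\Theta^{\mathrm u}$, leaving only its own square. Appendix A.6 gives the proof.

### 5.1 Lower Bound

Fix $\vartheta_\circ\in\mathcal B\cap\operatorname{int}\mathcal U$, and mark quantities evaluated there by $\circ$. Let

$$\nu=\frac{(B_\circ^\top B_\circ)^{-1}v_\circ}{2\rho\chi_\circ},$$

and let $y$ be the projection of $\vartheta-\vartheta_\circ$ onto $(0,\nu)^\perp$. The derivative of $\epsilon$ along $(0,\nu)$ equals one at $\vartheta_\circ$. Hence $(\epsilon,y)$ are smooth local coordinates.

Call a density *admissible* if it is the fourth power of a smooth compactly supported function. The first two derivatives of its logarithm are then square integrable under it. Fix a small $\delta>0$ and an admissible $f$ on $\mathbb R$ with $f(0)>0$. Put $k=\log^2n$.

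Under the prior $\pi_n$, the coordinate $\epsilon$ has density $kf(k\epsilon)$. Independently, $y$ has a fixed admissible density supported in $\|y\|\le\delta$. For any procedure, define $\widehat\eta=\min(t/n,1/2)$ and

$$r(\vartheta)=\mathbb E_\vartheta\big[n\phi(\widehat\eta)+(t-n\widehat\eta)\phi'(\widehat\eta)-n\phi^\star\big],\qquad \bar r=\int r\,d\pi_n.$$

**Lemma 6 (Information bound at the realized allocation).** *For a constant $C_f$ independent of $\delta$, every procedure satisfies*

$$\int\mathcal E_n\,d\pi_n\ge\bar r-C\sqrt{\bar r}-\big(\lambda_cs_\circ^2\,\mathcal I(f)+C_f\delta\big)k^2-Ck.$$

**Lemma 7 (Exploration cost).** *Uniformly over procedures,*

$$\bar r\ge\big(1-C_0\delta-o(1)\big)\frac{Ds_\circ^2f(0)}3\,k^2.$$

### 5.2 Attainment

Let $s_\star=\max_{\mathcal B\cap\mathcal U}s$, $\kappa=Ds_\star/\sqrt{\lambda_c}+\sqrt\iota$, and $x_n=\log^{-1/2}n$. Define a nondecreasing function $h$ by $h(-\infty)=-h(\infty)$ and

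$$h'(x)=\kappa\,\frac{\log_+(nx_-^3)+\sqrt{\log n}}{|x|_n}\,\mathbf 1\{|x|\le x_n\}.$$

The corrected estimator is

$$\widehat\Theta=\widehat\Theta^{\mathrm u}-\frac{h(\underline\epsilon)}n\widehat H,\qquad \underline\epsilon=\max_{1\le j\le\min(\tau,J)}(\widehat\epsilon_j-\iota\beta_j),\qquad \widehat H=\frac{g(\widehat\vartheta_0)}{\|g(\widehat\vartheta_0)\|}, \tag{4}$$

with $0/0=0$. The matrix $g$ lies in the $(K-1)$-dimensional space that, by Xu et al., loses its coarse information when the weights are unknown. The confounding that raises the first-order risk thus also supplies the second-order correction.

**Lemma 8 (Cancellation).** *Choose $\iota$ small, then $\zeta$ small, then $\ell$ large. If $R$ is the residual of $\widehat\Theta^{\mathrm u}$, then*

$$2\,\mathbb E\big[h(\underline\epsilon)\langle\widehat H,Z\rangle\big]\ge D\epsilon_-\mathbb Et+(1+\iota^{-1})\,\mathbb E\|R\|^2-C\log^{7/2}n.$$

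## 6 Discussion and Conclusion

At a given budget, the excess risk of two-resolution learning can be reduced to order $\log^4b/b^2$ and no further. Reaching this order requires bias, since unbiased estimators cannot improve on $b^{-5/3}$.

Our lower bounds also apply to anytime procedures. The attaining procedure uses the budget, and we have not shown that one anytime procedure achieves the same constant. The results are asymptotic in fixed dimension and their relative errors decay slowly, so we make no claim about small budgets.

## Appendix Roadmap

Appendix A.1 collects identities that hold for every policy. Appendices A.2–A.5 prove Theorem 1 and its lemmas. Appendices A.6–A.9 prove Theorem 5 and its lemmas.

## A Proof Details

### A.1 Score Identities

The policy and the covariate law do not depend on $\vartheta$. The likelihood $p_\vartheta$ is therefore a product of $O(n)$ Gaussian densities, relative to a parameter-free measure.

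Let $\Sigma_{\mathrm F}=\sigma_{\mathrm F}^{-2}\sum xx^\top$ and $\Sigma_{\mathrm C}=\sigma_{\mathrm C}^{-2}\sum xx^\top$, summed over the respective labels. Then

$$M=(S_{\mathrm F},\ \Sigma_{\mathrm F}-\alpha I,\ S_{\mathrm C},\ \Sigma_{\mathrm C}-\rho tI)$$

is the terminal value of a centered martingale. Its fine components have second moments at most $C\mathbb E\alpha$, and its coarse components at most $C\mathbb Et$. Orthogonality of increments gives

$$\mathbb E\|Z\|^2=\|F\|^2\,\mathbb E\alpha+\rho\|G\|^2\,\mathbb Et. \tag{5}$$

The map $H\mapsto P^\perp Hww^\top/\|w\|^2$ is an orthogonal projection of rank $D$, and $A+D=dK$. For any $\eta$, it follows that $\operatorname{tr}F=\phi(\eta)$, $\|F\|^2=Aa_{\mathrm F}^2+Da_{\mathrm C}^2$, and $\rho\|G\|^2=\lambda Da_{\mathrm C}^2$. Substitution yields

$$2n\operatorname{tr}F-(n-t)\|F\|^2-\rho t\|G\|^2=n\phi(\eta)+(t-n\eta)\phi'(\eta), \tag{6}$$

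$$(1-\eta)FH+\rho\eta\,G(Hw)=H. \tag{7}$$

Define the vector field $X_H=(FH,-a_{\mathrm F}B^+Hw)$ on parameter space. We use the same symbol for differentiation along it, with $\eta$ held fixed. Since $X_Hu=a_{\mathrm C}P^\perp Hw=G^*H$, we have

$$X_H\log p_\vartheta=\langle H,Z\rangle,\qquad X_H\epsilon=a_{\mathrm F}\langle g,H\rangle. \tag{8}$$

Finally, use the coordinates of Section 5.1. Two points with the same $y$ share $\Theta$, and their divergence is $\frac12\rho\|u-u'\|^2\,\mathbb Et$. Also $\rho\|B_\circ\nu\|^2=1/s_\circ^2$. For $|\epsilon|,|\epsilon'|,\|y\|\le\delta$, smoothness therefore gives

$$\mathrm{KL}(P_{\epsilon,y},P_{\epsilon',y})\le(1+C_0\delta)\frac{(\epsilon-\epsilon')^2}{2s_\circ^2}\,\mathbb E_{\epsilon,y}t. \tag{9}$$

### A.2 Proof of Theorem 1

Lemmas 2–4 give the upper bound

$$\mathcal E_n\le C\,\frac{1+\log_+(n\epsilon_-^3)}{|\epsilon|_n}+C\log^3n\le Cn^{1/3}.$$

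For the lower bound, take $x=n^{-1/3}$ and the points $(\epsilon,y)=(\pm x,0)$, marked by $\pm$. Suppose that $\sup_{\mathcal U}\mathcal E_n\le\theta n^{1/3}$ for a small fixed $\theta>0$. Lemma 2 gives

$$\mathbb E_-t\le2\theta n^{2/3},\qquad \mathbb E_\pm\|R_\pm\|^2\le2\theta n^{1/3}.$$

By (9), $\mathrm{KL}(P_-,P_+)\le C\theta$. Markov's and Pinsker's inequalities then imply

$$P_-\big(\|R_--R_+\|>2\theta^{1/4}n^{1/6}\big)\le C\sqrt\theta. \tag{10}$$

The two points share $\Theta$, $S_{\mathrm F}$, and $P^\perp$. Moreover, $F_-=\mathrm{Id}$ and $G_+(u_+-u_-)=0$. Hence

$$R_--R_+=(F_+-\mathrm{Id})S_{\mathrm F}+(G_+-G_-)S_{\mathrm C,-}-G_+(\Sigma_{\mathrm C}-\rho tI)(u_+-u_-).$$

Under $P_-$, the last two terms have second moments at most $Cx^2\mathbb E_-t\le C$. By (1), $\|F_+-\mathrm{Id}\|\asymp x$. The first term thus has second moment at least $cn^{1/3}$ and, by Burkholder's inequality, fourth moment at most $Cn^{2/3}$.

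The Paley–Zygmund inequality now gives $P_-(\|R_--R_+\|>cn^{1/6})\ge c$, with $c$ independent of $\theta$. This contradicts (10) for small $\theta$. ∎

### A.3 Proof of Lemma 2

The model is differentiable in quadratic mean and the estimator has locally bounded second moment. We may therefore differentiate $\mathbb E_\vartheta\langle H,\widehat\Theta\rangle=\langle H,\Theta\rangle$ along $X_H$ under the expectation. Using (8) and summing over an orthonormal basis of matrices gives

$$\mathbb E\langle\widehat\Theta-\Theta,Z\rangle=\operatorname{tr}F.$$

Consequently $n^2L_b=2n\operatorname{tr}F-\mathbb E\|Z\|^2+\mathbb E\|R\|^2$. Apply (5) and (6), noting that $(t-t^\star)\phi'(\eta^\star)=D\epsilon_-t$. ∎

### A.4 Proof of Lemma 3

**Concentration.** Draw the fine and coarse labels from two independent i.i.d. sequences. This defines $\widehat\vartheta_j$ for every $j$ with $m_j\le n$, as if the algorithm never stopped. These variables agree with the actual estimates for $j\le\tau$.

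Let $\Omega$ be the event that, for the pilot and each cumulative sample, the Gram matrices are at least $1-\zeta$ times their means and the least-squares errors are at most $C/\log n$. There are $O(\log n)$ samples, each of size at least $c\log^3n$. Hoeffding's inequality and Gaussian tails give $P(\Omega^c)\le n^{-10}$.

On $\Omega$, the plug-in estimate is a smooth function of the least-squares estimates, and $s+\iota/2\le\widehat s\le s+2\iota$. Write $e_j=|\widehat\epsilon_j-\epsilon|$. Least-squares errors are Gaussian given the covariates, so

$$\mathbb E\|\widehat\vartheta_j-\vartheta\|^2\le C/m_j,\qquad P(\Omega,\ e_j\ge x)\le Ce^{-cm_jx^2}. \tag{11}$$

For $1\le j\le J$ we need a sharper exponent. At the truth, the gradient of $\widehat\epsilon_j$ in the coarse least-squares estimate has norm $\sqrt\rho\,s$. The coarse information is $\rho m_j$, and the fine information is at least $m_j/\zeta$. Thus, on $\Omega$,

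$$\sqrt{m_j}\,e_j\le\big(s+C_0\sqrt\zeta+o(1)\big)\|\mathsf N\|$$

for a standard Gaussian vector $\mathsf N$ of fixed dimension. Choose $\zeta$ so that $C_0\sqrt\zeta\le\iota/8$. Chi-square tails give

$$P(\Omega,\ e_j\ge x)\le C\exp\left\{-\frac{m_jx^2}{2(s+\iota/2)^2}\right\}, \tag{12}$$

where $C$ does not depend on $\ell$.

Since $t=t'+m_0\le n$, it suffices to prove the lemma for $t'$ on $\Omega$.

**The case $\epsilon\ge-n^{-1/3}$.** Fix a small $c_1>0$, and let $E=\{\tau\ge J+2,\ m_\tau\ge c_1n|\epsilon|_n\}$. On $E$, we have $\beta_{\tau-1}=\beta_\tau=0$ and $T_\tau\le t'\le\max(T_\tau,T_{\tau-1})$. Since $\eta^\star$ is Lipschitz, (11) gives

$$\mathbb E[(t'-t^\star)^2\mathbf 1_E]\le Cn^2\sum_{m_j\ge c_1n|\epsilon|_n/2}\frac1{m_j}\le\frac{Cn}{|\epsilon|_n}.$$

Off $E$, the bound $t'\le m_{\tau+2}$ gives $(t'-t^\star)^2\le Cn^2|\epsilon|_n^2$. This suffices if $\epsilon\le4n^{-1/3}/c_1$.

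For larger $\epsilon$, the event $E^c$ forces $m_\tau<c_1n\epsilon$, and so $T_\tau<4c_1n\epsilon$. For small $c_1$, (1) then implies $\widehat\epsilon_\tau+\beta_\tau\le\epsilon/2$. Hence $e_\tau\ge\beta_\tau+\epsilon/2$. Use (12) for $j\le J$, and use (11) with $m_j^{3/2}\ge n$ for $j>J$. This gives

$$P(\Omega\cap E^c)\le C\sum_j\frac{m_j^{3/2}}ne^{-cm_j\epsilon^2}\le\frac C{n\epsilon^3}.$$

The first claim follows. The second is trivial for $\epsilon\ge0$ and follows from the first for $-n^{-1/3}\le\epsilon<0$.

**The case $\epsilon=-x<-n^{-1/3}$.** Set

$$\bar m=x^{-2}\left[1+2(1+\iota)^2(s+2\iota)^2\{\log(nx^3)+\ell\}\right].$$

If $m_j\ge\bar m$, then $\log(n/m_j^{3/2})\le\log(nx^3)$, so $\beta_j\le x/(1+\iota)$. The event $\tau>j$ requires $T_j>0$, and hence $e_j\ge\iota x/(1+\iota)$. Therefore $P(\Omega,\tau>j)\le Ce^{-cm_jx^2}$.

We have $\sum_jm_j^2e^{-cm_jx^2}\le Cx^{-4}$ and $t'\le m_{\tau+2}$. It follows that

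$$\|t'\mathbf 1_\Omega\|_{L^2}\le(1+\zeta)^3\bar m+Cx^{-2}+Cm_0.$$

This proves the second claim. The first follows from $t^\star=0$ and $\{1+\log(nx^3)\}^2\le Cnx^3$. ∎

### A.5 Proof of Lemma 4

**Unbiasedness.** Condition on the past and on the covariates of stage $j$, with $I_j=1$. The columns of

$$\big[\,\bar\Theta_jQ,\ \ \bar u_j-\bar\Theta_jw_0\,\big]$$

are independent, because the columns of $Q$ and $w_0$ are mutually orthogonal and the fine noise is isotropic. The mean of this matrix is $[B,Bv]$, which has rank $K-1$.

For any arguments, coordinate $i$ of $\Pi(L,B')z$ equals

$$\det\begin{pmatrix}LB'&Lz\\ B'_{i\cdot}&z_i\end{pmatrix}.$$

By multilinearity, the expected determinant of a matrix with independent columns is the determinant of its mean. So $W_j$ has conditional mean zero.

Write $\Delta_j=\bar\Theta_j-\Theta$, $\Delta_\bullet=\bar\Theta_\bullet-\Theta$, and $\mathcal A_\bullet=n\,\mathrm{Id}-\sum_jI_j\mathcal A_j$. Then

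$$n(\widehat\Theta^{\mathrm u}-\Theta)=\sum_{j\le\tau+1}\xi_j+\mathcal A_\bullet\Delta_\bullet,\qquad \xi_j=I_j(\mathcal A_j\Delta_j+\gamma_j\widetilde G_jW_j).$$

Whether a block is run, its size, and its operators are all determined before it starts. The terms are therefore martingale differences, which proves unbiasedness.

**Stage residuals.** Condition on the past, and let $S_{\mathrm F,j}$ be the fine score of stage $j$. On $I_j=1$, we have $\Delta_j=\Sigma_{\mathrm F,j}^{-1}S_{\mathrm F,j}$. Bounded covariates and Gaussian noise give, for every fixed $p$,

$$P(I_j=0)\le Ce^{-cm_j},\qquad \|I_j\Delta_j\|_{L^p}\le Cm_j^{-1/2},\qquad \|I_j\alpha_j\Delta_j-S_{\mathrm F,j}\|_{L^p}\le C.$$

The analogous bounds hold for $\bar u_j-u$ and for the final block. In particular, the risk is locally bounded.

Since $\Pi(L,B')B'=0$, we can write

$$W_j=\Pi(\widetilde B_j^+,\bar\Theta_jQ)(\bar u_j-u-\Delta_jw).$$

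The map $\Pi$ is polynomial, $\Pi(B^+,B)=P^\perp$, and $GP^\perp=G$. Replacing each estimated operator in $\xi_j$ by its true value therefore yields $I_j\{F\alpha_j\Delta_j+G\gamma_j(\bar u_j-u)\}$.

The maps $F,G,w,B^+$ are Lipschitz on $\mathcal U^+$. If $Z_j$ is the contribution of stage $j$ to $Z$, it follows that

$$\mathbb E\big[\|\xi_j-Z_j\|^2\mid\text{past}\big]\le C\big(1+m_j\|\widehat\vartheta_{j-1}-\vartheta\|^2\big).$$

These differences are orthogonal. By (11), they contribute $O(\log n)$ to $\mathbb E\|R\|^2$. The pilot's part of $Z$ contributes $O(\log^3n)$.

**Final block.** Let $\alpha_\bullet$ be its spending. Identity (7) at $\eta^\star$ gives

$$\|\mathcal A_\bullet-\alpha_\bullet F\|\le C\Big\{|t-t^\star|+m_0+\sum_{j\le\tau+1}m_j\big(\|\widehat\vartheta_{j-1}-\vartheta\|+1-I_j\big)\Big\}.$$

The sum has $L^2$ norm at most $C\sum_{m_j\le n}\sqrt{m_j}\le C\sqrt n$. Given the past, $\mathbb E\|\Delta_\bullet\|^2\le C/n$ and $\mathbb E\|\alpha_\bullet\Delta_\bullet-S_{\mathrm F,\bullet}\|^2\le C$. The final block thus contributes at most $C+C\,\mathbb E(t-t^\star)^2/n$. ∎

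### A.6 Proof of Theorem 5

**Lower bound.** The function $z-C\sqrt z$ is increasing for large $z$. Combine Lemmas 6 and 7, let $n\to\infty$, and then let $\delta\downarrow0$. This bounds $\liminf\mathcal M_n/\log^4n$ below by (3) at $\vartheta_\circ$.

The density $f_a(x)=ae^{-2a|x|}$ has $f_a(0)=a$ and $\mathcal I(f_a)=4a^2$. Approximate $f_a^{1/4}$ in $H^1(\mathbb R)$ by smooth compactly supported functions $\psi$. The convergence is also uniform, and $\mathcal I(\psi^4)=16\int\psi^2\psi'^2$. After normalization, admissible densities therefore approach both values. Taking $a=D/(24\lambda_c)$ gives

$$s_\circ^2\left(\frac{Da}3-4\lambda_ca^2\right)=\frac{D^2s_\circ^2}{144\lambda_c}=\Gamma(\vartheta_\circ).$$

**Upper bound.** Expand the squared error of (4), and use $2|h|\,\|R\|\le\iota h^2+\|R\|^2/\iota$. Lemmas 2 and 8 give

$$\begin{aligned}\mathcal E_n&\le D\epsilon_-\mathbb Et+(1+\iota^{-1})\mathbb E\|R\|^2-2\mathbb E[h(\underline\epsilon)\langle\widehat H,Z\rangle]+(1+\iota)\|h\|_\infty^2+O(1)\\&\le(1+\iota)\|h\|_\infty^2+C\log^{7/2}n.\end{aligned}$$

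Direct integration gives

$$\|h\|_\infty=\frac12\int h'=\frac\kappa{12}\log^2n+O(\log^{3/2}n).$$

Hence $\limsup\mathcal M_n/\log^4n\le(1+\iota)\kappa^2/144$. As $\iota\downarrow0$, this tends to $D^2s_\star^2/(144\lambda_c)=\max_{\mathcal B\cap\mathcal U}\Gamma$. ∎

### A.7 Proof of Lemma 6

The difference $t-n\widehat\eta$ is nonzero only when $\widehat\eta=1/2>\eta^\star$. Thus (1) implies

$$r(\vartheta)\ge D\epsilon_-\mathbb E_\vartheta t+An\,\mathbb E_\vartheta(\widehat\eta-\eta^\star)^2. \tag{13}$$

Assume that the Bayes risk is finite. In the rest of this proof, $\mathbb E$ also integrates over $\pi_n$. We evaluate $F,G,Z,X_H$ at $\eta=\widehat\eta$, which is constant in $\vartheta$ for fixed data.

Let $H_i$ be an orthonormal basis of $\mathbb R^{d\times K}$ and put $X_i=X_{H_i}$. Define

$$U_i=\frac{\operatorname{div}(\pi_np_\vartheta X_i)}{\pi_np_\vartheta}=\langle H_i,Z\rangle+V_i,\qquad V_i=\operatorname{div}X_i+X_i\log\pi_n.$$

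Integration by parts in $\vartheta$, for fixed data, gives

$$\mathbb E[\langle H_i,\widehat\Theta-\Theta\rangle U_i]=\mathbb E\langle H_i,FH_i\rangle,\qquad \mathbb EU_i^2=-\mathbb E[X_iU_i].$$

Admissibility ensures integrability and removes boundary terms. Expanding $\sum_i\mathbb E(n\langle H_i,\widehat\Theta-\Theta\rangle-U_i)^2\ge0$ yields

$$n^2\,\mathbb E\|\widehat\Theta-\Theta\|^2\ge2n\,\mathbb E\operatorname{tr}F+\sum_i\mathbb E[X_i\langle H_i,Z\rangle]+\sum_i\mathbb E[X_iV_i]. \tag{14}$$

**Likelihood term.** We have $X_iS_{\mathrm F}=-\Sigma_{\mathrm F}FH_i$ and $X_iS_{\mathrm C}=-\Sigma_{\mathrm C}G^*H_i$. Differentiating $F$ and $G$ produces terms linear in the scores. Hence

$$\sum_iX_i\langle H_i,Z\rangle=-\alpha\|F\|^2-\rho t\|G\|^2+\langle\Psi(\widehat\eta,\vartheta),M\rangle$$

for a smooth function $\Psi$ independent of $n$ and of the procedure. Since $\mathbb E_\vartheta M=0$, we may subtract $\Psi(\eta^\star,\vartheta)$ inside the expectation. Cauchy–Schwarz and (13) bound the expectation of the last term, in absolute value, by

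$$C\sqrt{n\,\mathbb E(\widehat\eta-\eta^\star)^2}\le C\sqrt{\bar r}.$$

By (6), the first two terms on the right of (14) sum to at least $n\mathbb E\phi^\star+\bar r-C\sqrt{\bar r}-C$.

**Prior term.** Up to a constant, $\log\pi_n$ is $\log f(k\epsilon)$ plus a function independent of $n$. That function consists of the log density of $y$ and a smooth log Jacobian. By (8),

$$\sum_i\mathbb E[X_iV_i]=k^2\,\mathbb E\left[(\log f)''(k\epsilon)\,\frac{\lambda s^2}{(1-\widehat\eta)^2}\right]+O(k).$$

On the prior's support, the fraction differs from $\lambda_cs_\circ^2$ by at most $C_0(\delta+|\widehat\eta-\eta^\star|)$. Also $\int(\log f)''f=-\mathcal I(f)$. Cauchy–Schwarz and (13) bound the display below by

$$-k^2\big(\lambda_cs_\circ^2\,\mathcal I(f)+C_f\delta\big)-Ck^2\sqrt{\bar r/n}-Ck.$$

Substitute into (14) and use $k^2\le\sqrt n$. ∎

### A.8 Proof of Lemma 7

We use the Bretagnolle–Huber inequality: $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$ for every event $E$ (Tsybakov, 2009, Lemma 2.6).

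Fix $y$ and $x\in[n^{-1/3},\log^{-3}n]$. Let $P_-$ and $P_+$ be the laws at $(-x,y)$ and $(\delta x,y)$, and put

$$z=x\{r(-x,y)+\delta\,r(\delta x,y)\}.$$

By (1), the two optimal shares differ by at least $c_0\delta x$. Apply the inequality to the event that $\widehat\eta$ exceeds their midpoint. The quadratic term in (13) gives

$$z\ge c\,nx^3e^{-\mathrm{KL}(P_-,P_+)}.$$

The linear term in (13), together with (9), gives

$$\mathrm{KL}(P_-,P_+)\le\frac z\mu,\qquad \mu=\frac{2Ds_\circ^2}{1+C_0\delta}.$$

Thus $ze^{z/\mu}\ge cnx^3$. Considering separately whether $z$ exceeds $\mu\log n$, we obtain

$$z\ge\mu\log(nx^3)-C\log\log n.$$

Divide by $x$ and integrate:

$$\int_{|\epsilon|\le\log^{-3}n}r(\epsilon,y)\,d\epsilon\ge\frac\mu6\log^2n-C\log n\log\log n.$$

On this interval the prior density of $\epsilon$ is $k(f(0)+o(1))$. Averaging over $y$ proves the lemma. ∎

### A.9 Proof of Lemma 8

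By Lemmas 3 and 4,

$$D\epsilon_-\mathbb Et+(1+\iota^{-1})\mathbb E\|R\|^2\le\mathcal V+C\log^3n,\qquad \mathcal V=\frac{D(2s^2+C_0\iota)\log_+(n\epsilon_-^3)+C}{|\epsilon|_n}.$$

Let $Z'$ be the post-pilot part of $Z$, and set $\mathcal C=\mathbb E[h(\underline\epsilon)\langle\widehat H,Z'\rangle]$. Omitting the pilot changes this expectation by at most $C\|h\|_\infty\sqrt{m_0}\le C\log^{7/2}n$. It suffices to prove

$$2\mathcal C\ge\mathcal V-C\log^{3/2}n. \tag{15}$$

When $|\epsilon|>x_n/2$, we have $\mathcal V\le C\log^{3/2}n$, so it is enough there to show $\mathcal C\ge-o(1)$.

**Far from the boundary.** Suppose that $|\epsilon|>2x_n$. On the event $\Omega$ of Appendix A.4, we have $|\underline\epsilon-\epsilon|\le C/\log n$, and so $h(\underline\epsilon)=h(\epsilon)$. Since $Z'$ is centered given the pilot, $\mathcal C=o(1)$.

**A monotone coupling.** Now suppose that $|\epsilon|\le2x_n$. By compactness, $c_0\le s\le s_\star+o(1)$.

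Hold the pilot fixed and let $\vartheta'=\vartheta+n^{-2}X_{\widehat H}$. Run the rest of the algorithm under $\vartheta$ and under $\vartheta'$, with the same covariates and noises. Write $\tau'$ and $\underline\epsilon'$ for the values under $\vartheta'$.

Consider the conditional mean of $h(\underline\epsilon)$, given the pilot, along the line $\vartheta+aX_{\widehat H}$. By (8), its derivative at $a=0$ is the conditional mean of $h(\underline\epsilon)\langle\widehat H,Z'\rangle$. Its second derivative is $O(n\|h\|_\infty)$, because the squared score and the second derivative of the log likelihood have expected size $O(n)$. Taylor's theorem gives

$$\mathcal C=n^2\,\mathbb E[h(\underline\epsilon')-h(\underline\epsilon)]+o(1).$$

On $\Omega$, each post-pilot pair of least-squares estimates shifts by exactly $(\Theta'-\Theta,u'-u)$. All pairs are within $o(1)$ of the truth, and $\widehat H=g/\|g\|+o(1)$. By smoothness and (8), each $\widehat\epsilon_j$ increases by $n^{-2}(s\sqrt{\lambda_c}+o(1))$, uniformly in $j$.

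All arguments of $\eta^\star$ lie near $\lambda_c$, where it is nondecreasing. Hence no $T_j$ decreases, and $\tau'\ge\tau$. It follows that

$$\underline\epsilon'\ge\underline\epsilon+\omega,\qquad \omega=(1-\iota)s\sqrt{\lambda_c}\,n^{-2}.$$

Since $h$ is nondecreasing and $P(\Omega^c)\le n^{-10}$,

$$\mathcal C\ge n^2\,\mathbb E\big[\mathbf 1_\Omega\{h(\underline\epsilon+\omega)-h(\underline\epsilon)\}\big]-o(1). \tag{16}$$

This proves (15) for $|\epsilon|>x_n/2$.

**Accuracy of $\underline\epsilon$.** Suppose that $|\epsilon|\le x_n/2$. Let $\Omega'=\Omega\cap\{e_j\le\iota\beta_j\text{ for }1\le j\le J\}$. By (12),

$$P(\Omega\setminus\Omega')\le Ce^{-\iota^2\ell}\sum_{j\le J}(m_j^{3/2}/n)^{\iota^2}.$$

The geometric sum is bounded, so $P(\Omega')\ge1-\iota$ for large $\ell$.

On $\Omega'$, with $j=\min(\tau,J)$, we have $\epsilon-2\iota\beta_j\le\underline\epsilon\le\epsilon$. If $j=J$, then $\beta_j\le Cn^{-1/3}$. Otherwise $T_j<4n^{2/3}$, and (1) gives $\widehat\epsilon_j+\beta_j\le Cn^{-1/3}$. In that case $(1-\iota)\beta_j\le|\epsilon|+Cn^{-1/3}$. In both cases, every $x\in[\underline\epsilon,\underline\epsilon+\omega]$ satisfies

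$$|x-\epsilon|\le4\iota|\epsilon|+C_1n^{-1/3}$$

for a constant $C_1$. In particular, $|x|\le x_n$.

**Conclusion.** If $|\epsilon|\ge C_1n^{-1/3}/\iota$, then $|x-\epsilon|\le5\iota|\epsilon|$, so $\log_+(nx_-^3)$ and $\log_+(n\epsilon_-^3)$ differ by $O(1)$. Otherwise both logarithms are bounded and $|x|_n\le C|\epsilon|_n$. In either case,

$$h'(x)\ge\kappa\,\frac{(1-5\iota)\log_+(n\epsilon_-^3)+c\sqrt{\log n}}{|\epsilon|_n}.$$

Substitution into (16) gives

$$2\mathcal C\ge\frac{2(1-7\iota)\kappa s\sqrt{\lambda_c}\,\log_+(n\epsilon_-^3)+c\sqrt{\log n}}{|\epsilon|_n}-o(1).$$

Recall that $\kappa\sqrt{\lambda_c}=Ds_\star+\sqrt{\iota\lambda_c}$ and $c_0\le s\le s_\star+o(1)$. For small $\iota$ and large $n$, the coefficient of $\log_+(n\epsilon_-^3)$ is at least $D(2s^2+C_0\iota)$. The term $c\sqrt{\log n}$ eventually exceeds the constant in $\mathcal V$. This proves (15). ∎
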